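\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\tx}{\tilde{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof, by separation, of the robust semi-local convergence of Newton's method for cone inclusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Ferreira's semi-local convergence theorem for Newton's method applied to a cone inclusion in Banach spaces under an affine invariant majorant condition. One separation argument reduces the problem to a family of scalar inequalities, and the rest is elementary calculus. No result on convex processes is needed. A single induction proves the theorem and its robust version, with the original hypotheses and rate constants. We also correct the center of a ball in the robust statement.
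\end{abstract}

\section{Introduction}\label{sec:int}
Let $F$ be a differentiable map from a Banach space $\X$ to a Banach space $\Y$, and let $C\subseteq\Y$ be a nonempty closed convex cone. The problem
\begin{equation}\label{eq:inc}
\mbox{find } x \mbox{ such that } F(x)\in C
\end{equation}
covers nonlinear equations, where $C=\{0\}$, and mixed systems of inequalities and equations, where $C=\R^p_-\times\{0\}$. Robinson \cite{Rob} extended Newton's method to \eqref{eq:inc} by taking as step a shortest solution of the linearized inclusion, and proved a theorem of Kantorovich type for this iteration.

Affine invariant versions of that theorem are due to Li and Ng \cite{LN12,LN16}. Using the majorant condition of Ferreira and Svaiter \cite{FS09,FS12}, Ferreira \cite[Theorems 7 and 8]{F} obtained a result that covers both the Lipschitz and the analytic case, gives explicit $Q$-quadratic rates, and tolerates an error in the starting point. Later work treats inexact steps \cite{FSi} and restricted convergence domains \cite{AJG}.

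The proofs known to us rest on the theory of convex processes. The one in \cite{F} uses the open mapping theorem for processes, Robinson's perturbation theorem \cite{Rob2}, an integral inequality for processes \cite[Lemma 2.1]{LN12}, and rules for composing and inverting processes. To obtain robustness, it then verifies all the hypotheses again at the perturbed starting point. The analysis in \cite{FSi} reuses these results. Our purpose is to prove the theorems of \cite{F} without any of these steps.

The idea is to read \eqref{eq:inc} as the system of scalar inequalities $\varphi(x)\le0$, where $\varphi=\ell\circ F$ and $\ell$ belongs to the polar cone of $C$. We normalize $\ell$ so that $\|\varphi'(\tx)\|=1$ at the reference point $\tx$. By separation, the Newton step at $x$ has length at most $r$ as soon as $\varphi(x)\le r\|\varphi'(x)\|$ for all such $\varphi$. It is therefore enough to bound $\|\varphi'(x)\|$ from below, which is the triangle inequality, and $\varphi(x)$ from above, which is Taylor's formula. The normalization stays at $\tx$ throughout, so an error in the starting point only shifts the majorant function.

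The ingredients have the following origins. The separation lemma is a classical solvability criterion, of the kind found in Fan \cite{Fan}. It also underlies the norm duality of Borwein \cite{Bor}; see Lewis \cite{Lew} for the related perturbation theory. Dual regularity conditions were used for Newton-type methods in finite dimensions by Burke and Ferris \cite{BF} and by Polyak and Tremba \cite{PT}. For equations, the latter also propagate such a condition by the triangle inequality. The convexity estimates for the majorant function come from \cite{FS09,FGO}. The shifted majorant and the induction on a residual come from \cite{FS12}; see also \cite{F,FSi}. What we add is the reduction of the whole affine invariant theorem to the normalized scalar family. All auxiliary results are proved below from textbook facts.

Section~\ref{sec:not} contains the notation and two auxiliary results. The theorems are stated in Section~\ref{sec:main} and proved in Sections \ref{sec:maj}--\ref{sec:conv}. Section~\ref{sec:spec} records the two standard special cases, and Section~\ref{sec:fin} comments on the hypotheses.

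\subsection{Notation and auxiliary results}\label{sec:not}
Throughout, $\X$ and $\Y$ are real Banach spaces, $\X$ is reflexive, and $C\subseteq\Y$ is a nonempty closed convex cone with polar
\[
C^\circ:=\{\ell\in\Y^*:\ \ell c\le0\ \mbox{ for all } c\in C\}.
\]
We write $B(x,r)$ for open balls and $B[x,r]$ for closed balls.

If $\psi$ is convex on an interval, the slope $[\psi(s)-\psi(t)]/(s-t)$ is nondecreasing in both $t$ and $s$. Hence the left derivative $D^-\psi$ at an interior point is finite and bounds all slopes to the left of that point. Also, whenever the arguments lie in the interval,
\begin{equation}\label{eq:cvx}
\psi(r+\lambda a)-\psi(r)\le\lambda\,[\psi(t+a)-\psi(t)],\qquad r\le t,\quad a\ge0,\quad 0\le\lambda\le1.
\end{equation}
The first result is \cite[Proposition 2]{F}. In convergence quotients, $0/0$ is read as $0$.

\begin{proposition}\label{pr:quad}
If $z_k\to z_*$ in $\X$, $\Theta>0$ and $\|z_{k+1}-z_k\|\le\Theta\|z_k-z_{k-1}\|^2$ for $k\ge1$, then
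\[
\limsup_{k\to\infty}\frac{\|z_*-z_{k+1}\|}{\|z_*-z_k\|^2}\le\Theta.
\]
\end{proposition}
\begin{proof}
Put $a_k:=\|z_{k+1}-z_k\|$, so that $a_k\to0$. We may assume that all $a_k>0$, since otherwise $\{z_k\}$ is eventually constant. Once $\Theta a_k<1$, induction on $j$ gives $a_{k+j}\le(\Theta a_k)^ja_k$, and so
\[
\bigl|\,\|z_*-z_k\|-a_k\bigr|\le\|z_*-z_{k+1}\|\le\sum_{j\ge1}a_{k+j}\le\frac{\Theta a_k^2}{1-\Theta a_k}.
\]
Thus $\|z_*-z_k\|/a_k\to1$ and $\limsup\|z_*-z_{k+1}\|/a_k^2\le\Theta$.
\end{proof}

\begin{lemma}\label{l:sep}
Let $A:\X\to\Y$ be bounded and linear, $w\in\Y$ and $r\ge0$. The following are equivalent:
\begin{itemize}
\item[\rm a)] $w+Ad\in C$ for some $d$ with $\|d\|\le r$;
\item[\rm b)] $\ell w\le r\|\ell A\|$ for all $\ell\in C^\circ$.
\end{itemize}
When they hold, the set $\{d: w+Ad\in C\}$ has an element of least norm.
\end{lemma}
\begin{proof}
If a) holds, then $\ell w\le-\ell Ad\le r\|\ell A\|$ for $\ell\in C^\circ$. If a) fails, the convex set $K:=w+A(B[0,r])$ is disjoint from $C$. By reflexivity $K$ is weakly compact, and $C$ is weakly closed. In a locally convex space, a compact convex set and a disjoint closed convex set are strictly separated by a continuous linear functional \cite[Theorem 3.4]{Rud}. So some $\ell\in\Y^*$ satisfies
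\[
\sup_C\ell<\inf_K\ell=\ell w-r\|\ell A\|.
\]
Since $C$ is a cone, the supremum is $0$. Hence $\ell\in C^\circ$ and b) fails. For the last assertion, the numbers $r\ge0$ satisfying b) form a closed set, and we apply a) with the least of them.
\end{proof}

\section{Semi-local analysis for Newton's method}\label{sec:main}
We first recall the hypotheses of \cite{F}. Let $\Omega\subseteq\X$ be open, $F:\Omega\to\Y$ continuously Fr\'echet differentiable, and $\tx\in\Omega$. For $w\in\Y$ and a bounded linear map $A:\X\to\Y$, put
\[
T_{\tx}^{-1}w:=\{d\in\X:\ F'(\tx)d-w\in C\},
\]
\[
\|T_{\tx}^{-1}w\|:=\inf\{\|d\|:\ d\in T_{\tx}^{-1}w\},\qquad
\|T_{\tx}^{-1}A\|:=\sup_{\|u\|\le1}\|T_{\tx}^{-1}(Au)\|.
\]
\emph{Robinson's condition} at $\tx$ says that $d\mapsto F'(\tx)d-C$ has range $\Y$, that is, $T_{\tx}^{-1}w\ne\varnothing$ for every $w\in\Y$.

Let $R>0$. We call $f\in C^1([0,R))$ a \emph{majorant function} for $F$ at $\tx$ if $B(\tx,R)\subseteq\Omega$,
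\begin{equation}\label{eq:maj}
\left\|T_{\tx}^{-1}[F'(y)-F'(x)]\right\|\le f'(\|x-\tx\|+\|y-x\|)-f'(\|x-\tx\|)
\end{equation}
whenever $\|x-\tx\|+\|y-x\|<R$, and
\begin{itemize}
\item[\bf h1)] $f(0)>0$ and $f'(0)=-1$;
\item[\bf h2)] $f'$ is convex and strictly increasing;
\item[\bf h3)] $f$ has a zero in $(0,R)$.
\end{itemize}
Quadratic convergence and robustness use the stronger condition
\begin{itemize}
\item[\bf h4)] $f$ takes a negative value in $(0,R)$.
\end{itemize}
A \emph{Newton step} at $x\in\Omega$ is an element of least norm of $\{d: F(x)+F'(x)d\in C\}$. It need not be unique, and the statements below hold for every choice of steps.

\begin{theorem}[{\cite[Theorem 7]{F}}]\label{th:1}
Assume that Robinson's condition holds at $\tx$, that $f$ is a majorant function for $F$ at $\tx$, and that
\begin{equation}\label{eq:start}
\left\|T_{\tx}^{-1}(-F(\tx))\right\|\le f(0).
\end{equation}
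Then $f$ has a smallest zero $t_*\in(0,R)$, and the iterations
\begin{equation}\label{eq:newton}
x_{k+1}\in x_k+\operatorname{argmin}\{\|d\|:\ F(x_k)+F'(x_k)d\in C\},\qquad t_{k+1}=t_k-\frac{f(t_k)}{f'(t_k)},
\end{equation}
with $x_0=\tx$ and $t_0=0$, are well defined. The sequence $\{t_k\}$ lies in $[0,t_*)$ and increases strictly to $t_*$. The sequence $\{x_k\}$ lies in $B(\tx,t_*)$ and converges to some $x_*\in B[\tx,t_*]$ with $F(x_*)\in C$. For all $k\ge0$ (for $k\ge1$ where the index $k-1$ occurs),
\begin{gather}
\|x_{k+1}-x_k\|\le t_{k+1}-t_k,\qquad
\|x_{k+1}-x_k\|\le\frac{t_{k+1}-t_k}{(t_k-t_{k-1})^2}\|x_k-x_{k-1}\|^2,\label{eq:steps}\\
\|x_*-x_k\|\le t_*-t_k,\qquad t_*-t_{k+1}\le\tfrac12(t_*-t_k).\label{eq:lin}
\end{gather}
In particular, $\{t_k\}$ converges $Q$-linearly and $\{x_k\}$ converges $R$-linearly. If {\bf h4} holds as well, then $f'(t_*)<0$ and, with $\Theta:=D^-f'(t_*)/(-2f'(t_*))$,
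\begin{gather}
\|x_{k+1}-x_k\|\le\Theta\|x_k-x_{k-1}\|^2,\qquad t_{k+1}-t_k\le\Theta(t_k-t_{k-1})^2,\label{eq:q1}\\
\limsup_{k\to\infty}\frac{\|x_*-x_{k+1}\|}{\|x_*-x_k\|^2}\le\Theta,\qquad t_*-t_{k+1}\le\Theta(t_*-t_k)^2,\label{eq:q2}
\end{gather}
so that both sequences converge $Q$-quadratically.
\end{theorem}

The robust version allows the starting point to differ from $\tx$.

\begin{theorem}[{cf.\ \cite[Theorem 8]{F}}]\label{th:2}
Assume the hypotheses of Theorem~\ref{th:1} and {\bf h4}. Let $\beta:=\sup\{-f(t): t\in[0,R)\}$, $0\le\rho<\beta/2$ and $\hat x\in B[\tx,\rho]$. Then $\rho<R$, $f'(\rho)<0$, and
\[
g(t):=\frac{-1}{f'(\rho)}\,[f(t+\rho)+2\rho],\qquad t\in[0,R-\rho),
\]
has a smallest zero $t_{*,\rho}\in(0,R-\rho)$. All conclusions of Theorem~\ref{th:1} about the iterations \eqref{eq:newton}, including \eqref{eq:q1} and \eqref{eq:q2}, hold with $g$, $\hat x$, $t_{*,\rho}$ in place of $f$, $\tx$, $t_*$. In particular $x_0=\hat x$ and $\Theta=D^-g'(t_{*,\rho})/(-2g'(t_{*,\rho}))$.
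\end{theorem}

\begin{remark}\label{r:center}
Theorem~\ref{th:2} differs in two ways from the statement printed in \cite{F}. First, it also allows $\|\hat x-\tx\|=\rho$. Second, the balls of radius $t_{*,\rho}$ that contain $x_k$ and $x_*$ are centered at $\hat x$. In \cite{F} they are printed with center $\tx$, although the proof there gives $\hat x$.

The printed center cannot be kept. Take $\Omega=\X=\R^2$ with norm $|u|+|v|$, $\Y=\R$, $C=(-\infty,0]$, $\tx=0$, $R=20$ and
\[
F(u,v)=1-\tfrac34u-v,\qquad f(t)=1-t+\tfrac{3}{100}t^2.
\]
All hypotheses hold and $\beta=22/3$. For $\rho=1$ we have $t_{*,\rho}=7/3$. At $\hat x=(-4/5,0)$ the unique Newton step is $(0,8/5)$. Hence $x_1=x_*=(-4/5,8/5)$, and $\|x_*-\tx\|=12/5>7/3$. With center $\tx$, Theorem~\ref{th:2} gives the radius $t_{*,\rho}+\rho$.
\end{remark}

We prove the two theorems together. In the case of Theorem~\ref{th:1} we set $\rho:=0$, so that $\|x_0-\tx\|\le\rho$ in both cases.

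\subsection{The majorant function}\label{sec:maj}
This section settles the assertions about $\{t_k\}$. Define
\[
h(t):=f(t+\rho)+2\rho,\qquad t\in[0,R-\rho).
\]
In Theorem~\ref{th:1}, $h=f$. In Theorem~\ref{th:2}, some $s\in[0,R)$ satisfies $f(s)+2\rho<0$, whereas $f'\ge-1$ gives $f(t)+2\rho\ge f(0)-t+2\rho>0$ for $t\le\rho$. Hence $\rho<s<R$ and $h(0)>0>h(s-\rho)$.

In both cases, then, $h'$ is convex and strictly increasing, $h(0)>0$, and $h$ has a smallest zero. Under {\bf h4}, $h$ takes a negative value. Until the end of Section~\ref{sec:conv}, $t_*$ denotes the smallest zero of $h$. For $t\le s$ put
\[
e_h(t,s):=h(s)-h(t)-h'(t)(s-t)=\int_t^s[h'(u)-h'(t)]\,du,
\]
and define $e_f$ in the same way, so that $e_h(t,s)=e_f(t+\rho,s+\rho)$. Since $h'$ is strictly increasing and lies below its chords,
\begin{equation}\label{eq:trap}
0<e_h(t,s)\le\tfrac12[h'(s)-h'(t)](s-t)\le\tfrac12D^-h'(t_*)(s-t)^2,\qquad 0\le t<s\le t_*.
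\end{equation}

\begin{proposition}\label{pr:scalar}
We have $h'<0$ on $[0,t_*)$. The sequence $t_0=0$, $t_{k+1}=t_k-h(t_k)/h'(t_k)$ is well defined, increases strictly to $t_*$, and satisfies the second inequality in \eqref{eq:lin}. Under {\bf h4}, $h'(t_*)<0$ and the second inequalities in \eqref{eq:q1} and \eqref{eq:q2} hold with $\Theta=D^-h'(t_*)/(-2h'(t_*))$.
\end{proposition}
\begin{proof}
For $t\in[0,t_*)$ we have
\[
-h'(t)(t_*-t)=h(t)+e_h(t,t_*),
\]
and both terms on the right are positive. So $h'(t)<0$ and $t<t-h(t)/h'(t)<t_*$. Thus $\{t_k\}$ is well defined, strictly increasing and contained in $[0,t_*)$. The same identity and the definition of $t_{k+1}$ give
\begin{equation}\label{eq:id}
t_*-t_{k+1}=\frac{e_h(t_k,t_*)}{-h'(t_k)},\qquad h(t_{k+1})=e_h(t_k,t_{k+1}).
\end{equation}
As $h'(t_*)\le0$, the middle inequality in \eqref{eq:trap} yields $t_*-t_{k+1}\le(t_*-t_k)/2$, and so $t_k\to t_*$.

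Under {\bf h4}, $t_*$ does not minimize the convex function $h$, so $-h'(t_k)>-h'(t_*)>0$. The two quadratic bounds follow by applying \eqref{eq:trap} to $t_{k+1}-t_k=e_h(t_{k-1},t_k)/(-h'(t_k))$ and to the first identity in \eqref{eq:id}.
\end{proof}

In Theorem~\ref{th:2} we obtain $f'(\rho)=h'(0)<0$, so $g$ is a positive multiple of $h$. The two functions have the same smallest zero, the same Newton iterates and the same constant $\Theta$. Only the assertions about $\{x_k\}$ remain.

\subsection{Relationship between the majorant function and the scalar inequalities}\label{sec:rel}
Consider the family of real functions on $\Omega$
\[
\Phi:=\{\ell\circ F:\ \ell\in C^\circ,\ \|\ell F'(\tx)\|=1\}.
\]
If $\ell\in C^\circ$ and $d\in T_{\tx}^{-1}w$, then $-\ell w\le-\ell F'(\tx)d$. By Robinson's condition such a $d$ exists for every $w$, so
\begin{equation}\label{eq:dual}
-\ell w\le\|\ell F'(\tx)\|\,\|T_{\tx}^{-1}w\|,\qquad \ell\in C^\circ,\quad w\in\Y.
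\end{equation}

\begin{lemma}\label{l:step}
Let $x\in\Omega$ and $r\ge0$ satisfy $\varphi(x)\le r\|\varphi'(x)\|$ for all $\varphi\in\Phi$. Then a Newton step at $x$ exists. Every such step $d$ satisfies $\|d\|\le r$ and $\varphi(x)+\varphi'(x)d\le0$ for all $\varphi\in\Phi$.
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, the only $\ell\in C^\circ$ with $\ell F'(\tx)=0$ is $\ell=0$. After scaling, the hypothesis therefore reads $\ell F(x)\le r\|\ell F'(x)\|$ for all $\ell\in C^\circ$. Apply Lemma~\ref{l:sep} with $w=F(x)$ and $A=F'(x)$. The last inequality holds because $F(x)+F'(x)d\in C$.
\end{proof}

\begin{lemma}\label{l:est}
Let $\varphi\in\Phi$, $\|x-\tx\|\le t\le s<R$, $0\le\lambda\le1$ and $\|y-x\|\le\lambda(s-t)$. Then
\begin{itemize}
\item[\bf i)] $\|\varphi'(x)\|\ge-f'(t)$;
\item[\bf ii)] $\varphi(y)\le\varphi(x)+\varphi'(x)(y-x)+\lambda^2e_f(t,s)$;
\item[\bf iii)] $\varphi(x)\le f(t)+2t$.
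\end{itemize}
\end{lemma}
\begin{proof}
Put $w=[F'(y)-F'(x)]u$ in \eqref{eq:dual} and take the supremum over $\|u\|\le1$. Then use \eqref{eq:maj}, the monotonicity of $f'$, and \eqref{eq:cvx} with $\psi=f'$. This gives
\begin{equation}\label{eq:lip}
\|\varphi'(y)-\varphi'(x)\|\le\left\|T_{\tx}^{-1}[F'(y)-F'(x)]\right\|\le\lambda\,[f'(s)-f'(t)].
\end{equation}
With $(\tx,x,0,t,1)$ in place of $(x,y,t,s,\lambda)$, it reads $\|\varphi'(x)-\varphi'(\tx)\|\le f'(t)+1$. Since $\|\varphi'(\tx)\|=1$, item {\bf i} follows from the triangle inequality.

For item {\bf ii}, apply \eqref{eq:lip} with $x+\tau(y-x)$ and $t+\tau(s-t)$ in place of $y$ and $s$:
\begin{align*}
\varphi(y)-\varphi(x)-\varphi'(x)(y-x)&=\int_0^1[\varphi'(x+\tau(y-x))-\varphi'(x)](y-x)\,d\tau\\
&\le\lambda^2\int_0^1[f'(t+\tau(s-t))-f'(t)](s-t)\,d\tau=\lambda^2e_f(t,s).
\end{align*}

Finally, \eqref{eq:dual} and \eqref{eq:start} give $\varphi(\tx)\le f(0)$. Item {\bf ii} for $(\tx,x,0,t,1)$ then yields $\varphi(x)\le f(0)+t+e_f(0,t)=f(t)+2t$.
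\end{proof}

\subsection{Convergence}\label{sec:conv}
\begin{proof}[Proof of Theorems \ref{th:1} and \ref{th:2}]
Put $\lambda_0:=1$ and, once $x_k$ is defined, $\lambda_k:=\|x_k-x_{k-1}\|/(t_k-t_{k-1})$ for $k\ge1$. We show by induction that $x_k$ is defined and
\begin{equation}\label{eq:ind}
\lambda_k\le1,\qquad \|x_k-x_0\|\le t_k,\qquad \varphi(x_k)\le\lambda_k^2\,h(t_k)\quad\mbox{for all }\varphi\in\Phi.
\end{equation}
For $k=0$, this is item {\bf iii} of Lemma~\ref{l:est} with $t=\rho$.

Assume \eqref{eq:ind} for some $k$. Then $\|x_k-\tx\|\le t_k+\rho<R$, and item {\bf i} gives $\|\varphi'(x_k)\|\ge-h'(t_k)$. Since $h(t_k)=-h'(t_k)(t_{k+1}-t_k)$, we get
\[
\varphi(x_k)\le\lambda_k^2(t_{k+1}-t_k)\,\|\varphi'(x_k)\|,\qquad\varphi\in\Phi.
\]
By Lemma~\ref{l:step}, $x_{k+1}$ exists, and every choice of it satisfies
\begin{equation}\label{eq:lam}
\lambda_{k+1}\le\lambda_k^2\le1.
\end{equation}
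In particular $\|x_{k+1}-x_0\|\le t_{k+1}$. The same lemma gives $\varphi(x_k)+\varphi'(x_k)(x_{k+1}-x_k)\le0$. So item {\bf ii} of Lemma~\ref{l:est}, with $t=t_k+\rho$, $s=t_{k+1}+\rho$ and $\lambda=\lambda_{k+1}$, and then \eqref{eq:id}, yield
\[
\varphi(x_{k+1})\le\lambda_{k+1}^2\,e_h(t_k,t_{k+1})=\lambda_{k+1}^2\,h(t_{k+1}).
\]
This completes the induction.

Both inequalities in \eqref{eq:steps} are contained in \eqref{eq:lam}, and $x_k\in B(x_0,t_*)$ by \eqref{eq:ind}. For $m>k$ we have $\|x_m-x_k\|\le t_m-t_k$. Hence $\{x_k\}$ converges to a point $x_*$ with $\|x_*-x_k\|\le t_*-t_k$, and in particular $x_*\in B[x_0,t_*]\subseteq B(\tx,R)\subseteq\Omega$. Letting $k\to\infty$ in $F(x_k)+F'(x_k)(x_{k+1}-x_k)\in C$ gives $F(x_*)\in C$.

Under {\bf h4}, the second inequalities in \eqref{eq:steps} and \eqref{eq:q1} give the first one in \eqref{eq:q1}. Proposition~\ref{pr:quad} then gives the first one in \eqref{eq:q2}.
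\end{proof}

\section{Special cases}\label{sec:spec}
We record the constants in the two cases treated in \cite[Section 3]{F}. Assume Robinson's condition at $\tx$, and let $b>0$ satisfy $\|T_{\tx}^{-1}(-F(\tx))\|\le b$. In both cases, adding $2\rho$ to $f$ amounts to replacing $b$ by $b+2\rho$. We write $s_\rho$ for the smallest zero of $f+2\rho$, so that $t_*=s_0$ in Theorem~\ref{th:1} and $t_{*,\rho}=s_\rho-\rho$ in Theorem~\ref{th:2}.

\subsection{Convergence under a Lipschitz-like condition}
Suppose that $L>0$ and $\|T_{\tx}^{-1}[F'(y)-F'(x)]\|\le L\|y-x\|$ on $B(\tx,R)\subseteq\Omega$. Then $f(t)=Lt^2/2-t+b$ satisfies \eqref{eq:maj}, {\bf h1} and {\bf h2}, and
\[
s_\rho=\frac{1-\sqrt{1-2L(b+2\rho)}}{L}.
\]
Theorem~\ref{th:1} applies if $2Lb\le1$ and $s_0<R$. Theorem~\ref{th:2} applies if $2L(b+2\rho)<1$ and $s_\rho<R$, with $\Theta=L/\bigl(2\sqrt{1-2L(b+2\rho)}\bigr)$.

\subsection{Convergence under Smale's condition}
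Suppose that $\gamma>0$, that $F$ is analytic on $B(\tx,1/\gamma)\subseteq\Omega$, and that
\[
\left\|T_{\tx}^{-1}\bigl(F^{(n)}(\tx)(u_1,\dots,u_n)\bigr)\right\|\le n!\,\gamma^{n-1}
\]
for all $n\ge2$ and all unit vectors $u_i$. Following Wang \cite{W}, take $R=1/\gamma$ and $f(t)=t/(1-\gamma t)-2t+b$.

For $\varphi\in\Phi$ and $n\ge2$, \eqref{eq:dual} gives $\|\varphi^{(n)}(\tx)\|\le n!\,\gamma^{n-1}=f^{(n)}(0)$. Expanding $\varphi''$ along the segment from $\tx$ to $x$ gives $\|\varphi''(x)\|\le f''(\|x-\tx\|)$. By integration, $\|\varphi'(y)-\varphi'(x)\|$ is at most the right side of \eqref{eq:maj}. Lemma~\ref{l:sep}, with $A=F'(\tx)$ and $w=-[F'(y)-F'(x)]u$ for $\|u\|\le1$, turns these bounds into \eqref{eq:maj}. With $\alpha_\rho:=\gamma(b+2\rho)$ we have
\[
s_\rho=\frac{1+\alpha_\rho-\sqrt{(1+\alpha_\rho)^2-8\alpha_\rho}}{4\gamma}.
\]
Theorem~\ref{th:1} applies if $\alpha_0\le3-2\sqrt2$. Theorem~\ref{th:2} applies if $\alpha_\rho<3-2\sqrt2$, with $\Theta=\gamma/\bigl((1-\gamma s_\rho)[2(1-\gamma s_\rho)^2-1]\bigr)$.

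\section{Final remarks}\label{sec:fin}
Affine invariance is visible in the proof: if $U$ is an isomorphism of $\Y$, the problems $F(x)\in C$ and $UF(x)\in U(C)$ have the same family $\Phi$. Reflexivity is used only in Lemma~\ref{l:sep}.

Robinson's condition serves only to make $T_{\tx}^{-1}w$ nonempty in \eqref{eq:dual}, and thereby to discard the functionals $\ell\in C^\circ$ with $\ell F'(\tx)=0$. It can be dropped if \eqref{eq:maj} and \eqref{eq:start} are read with the convention $\inf\varnothing=+\infty$. Indeed, \eqref{eq:dual} remains valid for the vectors $w$ that occur in those two hypotheses. For $\ell$ as above, it gives $\ell F(\tx)\le0$ and $\ell F'=0$ on $B(\tx,R)$. So $\ell F\le0$ on that ball, and $\ell$ satisfies condition b) of Lemma~\ref{l:sep} at every iterate. This is in line with the weak-Robinson condition of Li and Ng \cite{LN12}.

\end{document}
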